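# A sharp threshold for dimension estimation, and optimal Krylov PCA, under unknown independent symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the dimension of the principal subspace of a $p\times n$ data matrix, together with the subspace itself, when every entry has its own unknown noise distribution. The noise entries are independent and symmetric about zero, and their pooled distribution is tight. They need not have densities or moments. The signal has a fixed number of factors with i.i.d. isotropic loadings and scores (with six moments), and $p/n\to\gamma\in(0,\infty)$.

Along subsequences, every such noise array has a limiting profile, which determines a Fisher information kernel $F$. We give a Krylov algorithm that sees only the data and costs $pn\,\mathrm{polylog}(n)$ operations. It finds the exact dimension with probability tending to one if the weakest factor strength $\theta$ satisfies $\theta^2\sqrt\gamma\,\|F\|_{\rm op}>1$.

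For Gaussian loadings and scores and square integrable $F$, we prove matching lower bounds in the worst case over noise with the given profile. No method is consistent under the reverse strict inequality, and no method returns an asymptotically more accurate subspace.

## 1 Introduction

Principal component analysis (PCA) requires a decision on how many components to keep, and then a computation of those components. Ubaru, Seghouane and Saad [1] merged the two tasks by using a model selection criterion to stop a Krylov iteration. Their analysis assumes white Gaussian noise, and the noise variance is an input to their algorithm. They also apply the method to general data matrices, where these assumptions need not hold.

We ask what the best possible version of such a method is when almost nothing is known about the noise. Measurements in one matrix can differ in precision and in tail behavior, following a pattern that is not recorded. The sample eigenvalues are then the wrong statistic: they may have outliers caused by noise, and they may miss factors that can be detected by other means.

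**Prior Work:** In white noise, the dimension is usually estimated by information criteria or eigenvalue tests [2, 3]. The largest eigenvalues reveal the factors above the Baik–Ben Arous–Péché threshold [4, 5]. A Lanczos method for counting outlying eigenvalues is given in [6].

For unequal variances there are methods based on random sign flips [7], on whitening [8], and on row and column scaling [9, 10]. These apply a spectral method to the data or to a rescaling of it. They do not determine the limit for arbitrary estimators.

Sharp limits are known in two settings.

- For identically distributed non-Gaussian noise, one should apply the score function entrywise, and the threshold is set by the Fisher information [11, 12, 13]. Montanari, Ruan and Yan [14] showed that a common, sufficiently regular density can be learned from the data.
- For a known variance or channel pattern, mainly of block form, the limits were found in [15, 16]. Matching algorithms were developed in [17, 18, 19].

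The works [14–18] are the closest to ours. In them, the noise either has one common law or has a pattern that is supplied to the algorithm.

**Contributions:** We remove both restrictions at once, for independent symmetric noise and random isotropic factors. There are $pn$ unknown laws and one observation from each, so the individual laws cannot be estimated. We show that what matters is their *profile*, a graph limit whose values are probability laws.

1. One Krylov algorithm, with no noise parameters as input, counts all factors above an explicit threshold and asymptotically never overestimates (Theorem 1).
2. When the information kernel is square integrable, the same run returns a subspace of explicit accuracy (Theorem 1).
3. For Gaussian factors and such kernels, neither the threshold nor the accuracy can be improved over the class of noise arrays with the given profile (Theorem 2).

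In particular, we obtain the sharp threshold for Gaussian noise with unknown entrywise variances of a given limiting empirical distribution. It is governed by the Fisher information of a scale mixture, and it can lie below the threshold of ordinary PCA by an arbitrarily large factor.

The method combines several existing ideas:

- limits of decorated graphs [20] and low rank matrix estimation [21];
- score matching [22] and adaptation under symmetry [23];
- the Bethe Hessian [24] and its null vector at the matched temperature [25, 17];
- rank selection on held-out data [26].

The proof of the testing lower bound uses the conditional second moment method of [12].

## 2 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and
$$\mathrm{sym}(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad N=p+n,\qquad L=\lceil\log n\rceil .$$
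Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $n$.

A *kernel* is a function on $[0,1]^2$. Its $L^2$ norm is $\|\cdot\|_2$, and its norm as an operator on $L^2[0,1]$ is $\|\cdot\|_{\rm op}\le\|\cdot\|_2$. A $p\times n$ matrix $M$ defines a step kernel $[M]$, with $\|[M]\|_{\rm op}=\|M\|/\sqrt{pn}$.

**Problem Formulation:** We observe
$$Y=X+Z\in\mathbb R^{p\times n},\qquad X=\frac1{\sqrt n}\sum_{k=1}^q\theta_ku_kv_k^T .$$
The columns of $U=[u_1,\dots,u_q]$ span the principal subspace, and $V=[v_1,\dots,v_q]$ contains the scores. We assume the following throughout.

**(A1)** The number $q\ge0$ and the strengths $\theta_1\ge\dots\ge\theta_q>0$ are fixed, and $p/n\to\gamma\in(0,\infty)$. The matrices $U,V,Z$ are independent. The rows of $U$ are i.i.d., as are the rows of $V$. Their laws are fixed, with identity second moment matrix and finite sixth moments.

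**(A2)** The $Z_{ij}$ are independent and symmetric about zero. Their laws may depend arbitrarily on $i,j,n$. The pooled laws $(pn)^{-1}\sum_{ij}\mathrm{Law}(Z_{ij})$ form a tight sequence.

A *profile* is a measurable family $\mathcal W(x,y)$, $(x,y)\in[0,1]^2$, of symmetric probability laws. Put $\mathcal W_g(x,y)=\int g\,d\mathcal W(x,y)$. The noise *has profile* $\mathcal W$ if, after some deterministic permutations of rows and columns,
$$\big\|[(\mathbb E g(Z_{ij}))_{ij}]-\mathcal W_g\big\|_{\rm op}\to0\quad\text{for every bounded continuous }g. \tag{1}$$
The permutations are unknown. Our algorithm treats all rows alike and all columns alike, so in proofs we take them to be the identity.

The next lemma, a form of the compactness theorem of [20], shows that (1) imposes no structure on the noise.

**Lemma 1.** *Under (A2), every subsequence has a further subsequence along which the noise has a profile.*

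The Fisher information of a law $\nu$ is
$$\mathcal I(\nu)=\sup_h\Big\{2\int h'\,d\nu-\int h^2\,d\nu\Big\}\in(0,\infty], \tag{2}$$
where $h$ ranges over $C^1$ functions with $h$ and $h'$ bounded. It equals $\int(\nu')^2/\nu$ if $\nu$ has an absolutely continuous density, and is infinite otherwise [27, Ch. 4]. By (2), $\mathcal I$ is convex and translation invariant. Define
$$F(x,y)=\mathcal I(\mathcal W(x,y)),\qquad q_+=\#\{k:\theta_k^2\sqrt\gamma\,\|F\|_{\rm op}>1\},$$
where $\|F\|_{\rm op}=\infty$ is allowed.

To describe subspace accuracy, let $\Omega$ consist of two copies of $[0,1]$, with measures $\gamma\,dx$ and $dy$. A positive kernel $J\in L^2$ defines a self-adjoint operator $\mathcal J(\mu_1,\mu_2)=(J\mu_2,\gamma J^*\mu_1)$ on $L^2(\Omega)$, of norm $\sqrt\gamma\|J\|_{\rm op}$. Let $\mu=(\mu_1,\mu_2):\Omega\to[0,1)$ be the largest solution of
$$\frac{\mu}{1-\mu}=\theta^2\mathcal J\mu,\qquad\text{and put}\qquad\rho(\theta,J)=\int_0^1\mu_1(x)\,dx. \tag{3}$$
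Equations of this form describe the optimal accuracy for known block variances [15, 16].

**Lemma 2.**

*(i) The largest solution exists and increases with $J$. It is zero if $\theta^2\|\mathcal J\|\le1$. Otherwise it is positive almost everywhere and is the only nonzero solution.*

*(ii) If $J_d\uparrow J$, then $\rho(\theta,J_d)\to\rho(\theta,J)$. If $J_d\to J$ in $L^2$, then $\limsup\rho(\theta,J_d)\le\rho(\theta,J)$.*

*(iii) Let $m=1-\mu$, viewed as a multiplication operator. If $J$ is bounded and $\theta^2\|\mathcal J\|\ne1$, then $\|\theta^2m\mathcal Jm\|<1$.*

Both lemmas are proved in Appendix A.

## 3 Proposed Method

Assign each entry independently to a pilot set or to one of two validation sets, with probability $1/L$ each. The remaining entries form the training set.

For $a=1,2$, form $Y_a$ by clipping the entries of the $a$th validation set to $[-n^{1/8},n^{1/8}]$, multiplying them by $L$, and setting all other entries to zero. Let $\hat\pi$ be the fraction of all entries with $|Y_{ij}|>n^{1/8}-2$, and put $\tau=(\hat\pi+1/L)^{1/4}$.

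From the pilot and training entries we will build a matrix $Q$ with orthonormal columns. Let $\ell_1\ge\ell_2\ge\cdots$ be the singular values of $\widehat\Sigma=\frac1nQ^TY_1Y_2^TQ$. The proposed criterion is
$$\hat q=\arg\min_k\Big[\sum_{i>k}\ell_i^2+k\tau^2\Big]. \tag{4}$$
We take the smallest minimizer, so $\hat q$ counts the $\ell_i$ above $\tau$.

### 3.1 Derivation

The criterion is valid for any small search space.

**Proposition 1.** *Suppose $Q$ has at most $2L^7$ columns and is computed without using the values of the validation entries. Then $\tau\to0$ and*
$$\Big\|\widehat\Sigma-\tfrac1nQ^TXX^TQ\Big\|=o_P(\tau).$$

The second matrix has rank at most $q$. Spurious directions in $Q$ therefore do no harm, and we may pool the output of many attempts. This matters because an entrywise transformation with a nonconstant slope can turn one factor into several outlying eigenvalues. Counting those eigenvalues would overestimate $q$.

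It remains to find a search space that correlates with every detectable factor. We use transformed matrices
$$A=n^{-1/2}\big(f_{ij}(Y_{ij})+\xi_{ij}\big)_{ij}. \tag{5}$$
Call $A$ *calibrated* to a bounded positive kernel $J$ if there is a $\sigma$-field $\mathscr F\supset\sigma(U,V)$ with the following properties.

- The $f_{ij}$ are odd and $\mathscr F$-measurable. They, their first two derivatives, and the $\xi_{ij}$ are uniformly bounded.
- Given $\mathscr F$, the pairs $(f_{ij}(Z_{ij})+\xi_{ij},\,f_{ij}'(Z_{ij}))$ are independent, and their first components are symmetric.
- The slope and variance matrices
$$M_{ij}=\mathbb E[f'_{ij}(Z_{ij})\mid\mathscr F],\qquad S_{ij}=\mathbb E[(f_{ij}(Z_{ij})+\xi_{ij})^2\mid\mathscr F]$$
satisfy $[M]\to J$ and $[S]\to J$ in operator norm.

Such matrices can be learned. Let $h_1(z)=\tanh z$, and let $h_2,h_3,\dots$ enumerate the functions $\sin(\omega z)$ with $\omega$ a positive rational. For $d\ge1$ write $h=(h_1,\dots,h_d)^T$ and define
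$$\Gamma=\int hh^Td\mathcal W,\quad\beta=\int h'\,d\mathcal W,\quad\alpha=(\Gamma+\mathrm{Id}/d)^{-1}\beta,\quad J_d=\alpha^T\beta .$$
These are functions of $(x,y)$. Given a rank parameter $r\ge2$, construct $A^{(d,r)}$ as follows.

1. For each distinct component $g$ of $hh^T$ or $h'$, form the matrix equal to $L\,g(Y_{ij})$ on the pilot set and zero elsewhere. Compute a rank $2r$ approximation by $L$ steps of randomized subspace iteration [28]. The $(i,j)$ entries of these approximations give a symmetric matrix $\hat\Gamma_{ij}$ and a vector $\hat\beta_{ij}$.
2. Put $\hat\alpha_{ij}=(\hat\Gamma_{ij}+\mathrm{Id}/d)^{-1}\hat\beta_{ij}$ if $\hat\Gamma_{ij}\succeq-\mathrm{Id}/(2d)$ and $\|\hat\beta_{ij}\|\le1+\|h'(0)\|$. Otherwise put $\hat\alpha_{ij}=0$.
3. On the training set, use (5) with $f_{ij}=\hat\alpha_{ij}^Th$ and $\xi_{ij}=\pm\|\hat\alpha_{ij}\|/\sqrt d$, with independent fair signs. Elsewhere put $f_{ij}=\xi_{ij}=0$.

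The added noise $\xi_{ij}$ compensates for the ridge term, so that slope and variance have the same limit.

**Proposition 2.** *Suppose the noise has profile $\mathcal W$. The kernels $J_d$ are bounded and positive, and $J_d\uparrow F$ pointwise. For every fixed $d$ there is a sequence $2\le r_n\le L$ such that $A^{(d,r_n)}$ is calibrated to $J_d$.*

Now let $D$ be the diagonal matrix of squared row norms of $\mathrm{sym}(A)$, and form the Bethe Hessian
$$H(t)=\mathrm{Id}-t\,\mathrm{sym}(A)+t^2D. \tag{6}$$
Write $w_k=(u_k,v_k)\in\mathbb R^N$.

**Proposition 3.** *Let $A$ be calibrated to $J$, and let $\theta=\theta_k$ satisfy $\theta^2\sqrt\gamma\|J\|_{\rm op}\ne1$. W.h.p. $\|A\|,\|D\|\le C$, and $H(\theta)$ has at most $C$ eigenvalues below $c$. Moreover, there is a random vector $y=(y_1,y_2)\in\mathbb R^p\times\mathbb R^n$ such that*
$$\|H(\theta)y\|\to0,\qquad\|y_1\|^2\to\gamma\rho(\theta,J),\qquad\frac{\langle y_1,u_l\rangle}{\sqrt n}\to\delta_{kl}\,\gamma\rho(\theta,J).$$
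*Both $\|y\|^2$ and $\langle y,w_k\rangle/\sqrt n$ converge to $\int_\Omega\mu$.*

The three propositions are proved in Appendix A.

### 3.2 Krylov subspace methods

The vector $y$ is separated from the bulk of the spectrum, so a short block Krylov iteration captures it. The argument is standard; compare [29].

**Lemma 3.** *Let $H$ be a symmetric $N\times N$ matrix. Suppose that w.h.p. $\|H\|\le C$ and $H$ has at most $C$ eigenvalues below $c$, and that $\|y\|=O_P(1)$ and $\|Hy\|\to0$. If $\Xi$ is an independent $N\times L$ standard Gaussian matrix, then the distance from $y$ to the range of $[\Xi,H\Xi,\dots,H^{L^2}\Xi]$ tends to zero.*

*Proof.* Up to $o_P(1)$, $y$ is a combination of boundedly many unit eigenvectors $z$ with eigenvalues $\lambda\le c/2$. Let $P$ project onto the eigenvalues below $c$. It has bounded rank, so w.h.p. each such $z$ equals $P\Xi a$ for some $\|a\|\le1$. Then
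$$\Big\|\Big(\frac{C-H}{C-\lambda}\Big)^{L^2}\Xi a-z\Big\|\le\Big(\frac{C-c}{C-c/2}\Big)^{L^2}\|\Xi\|\to0.\qquad\square$$

**Proposed Algorithm:**

> **Algorithm 1**
>
> **Input:** Data matrix $Y$.
>
> **Output:** Dimension $\hat q$ and an orthonormal basis $\widehat U$.
>
> 1. Split the entries, and draw a Gaussian block $\Xi\in\mathbb R^{N\times L}$.
> 2. For $1\le d\le L$ and $2\le r\le L$, form $A^{(d,r)}$.
> 3. For each of these matrices and each $t\in\{1/L,2/L,\dots,L\}$, compute the block Krylov space of $H(t)$ in Lemma 3.
> 4. Keep the first $p$ coordinates of all these vectors, and let $Q$ be an orthonormal basis of their span.
> 5. Compute $\hat q$ from (4). Return $\hat q$ and $\widehat U$, the product of $Q$ with the leading $\hat q$ left singular vectors of $\widehat\Sigma$.

***Cost:*** There are at most $L^4$ Krylov spaces, each of dimension at most $L(L^2+1)$. Hence $Q$ has at most $2L^7$ columns. In exact arithmetic, with elementary functions at unit cost, the total is $pn\,\mathrm{polylog}(n)$ operations. No $p\times p$ covariance matrix is formed. We have not tried to reduce the logarithmic factors.

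## 4 Analysis

### 4.1 Consistency

**Theorem 1.** *Assume (A1) and (A2), and let the noise have profile $\mathcal W$. The output of Algorithm 1 has the following properties.*

*(a) W.h.p. $q_+\le\hat q\le q$. In particular, $\mathbb P(\hat q=q)\to1$ if $q=0$ or*
$$\theta_q^2\sqrt\gamma\,\|F\|_{\rm op}>1 .$$

*(b) If $F\in L^2$, then for every $k\le q$,*
$$\frac1p\|\widehat U^Tu_k\|^2\ge\rho(\theta_k,F)-o_P(1).$$

Since $\|u_k\|^2/p\to1$, the quantity in (b) is asymptotically the squared cosine of the angle between $u_k$ and the computed subspace. Repeated strengths are allowed. If $\|F\|_{\rm op}=\infty$, every factor of fixed positive strength is counted.

### 4.2 Performance Analysis

We next compare the algorithm with all estimators, without any computational restriction.

**Theorem 2.** *Assume (A1) with standard Gaussian $U$ and $V$. Let $\mathcal W$ be any profile with $F\in L^2$. There is a noise sequence satisfying (A2), with profile $\mathcal W$, for which the following hold.*

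*(a) Every estimator $\widetilde U$ with at most $q$ orthonormal columns satisfies*
$$\frac1p\|\widetilde U^Tu_k\|^2\le\rho(\theta_k,F)+o_P(1),\qquad k\le q .$$
*This holds even if the estimator knows the strengths and the law of every $Z_{ij}$.*

*(b) Suppose $\theta_q^2\sqrt\gamma\|F\|_{\rm op}<1$. There is a second noise sequence with profile $\mathcal W$ such that the law of $Y$ is contiguous to the law of the model with that noise and only the first $q-1$ factors. Hence no estimator of the dimension is consistent in both models.*

Thus $\theta^2\sqrt\gamma\|F\|_{\rm op}=1$ is the sharp threshold over noise with profile $\mathcal W$, and $\rho(\theta,F)$ is the optimal accuracy. Knowing the profile would improve neither.

There is also a statement that does not mention profiles.

**Corollary 1.** *Assume (A1) and (A2), and let the pooled noise laws converge weakly to $\nu$. If $\theta_q^2\sqrt\gamma\,\mathcal I(\nu)>1$, then $\mathbb P(\hat q=q)\to1$.*

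*If $\theta_q^2\sqrt\gamma\,\mathcal I(\nu)<1$ and $U,V$ are standard Gaussian, no estimator is consistent for both $q$ and $q-1$ factors under every such noise sequence. When $\nu$ is a scale mixture of centered Gaussians, this remains true if every $Z_{ij}$ is required to be Gaussian.*

So, for a given pooled law, heterogeneity never raises the threshold. The proofs are in Appendix B.

The results are asymptotic and do not decide whether the dimension can be found at exact equality. The lower bounds concern a least favorable noise sequence and Gaussian factors. A particular noise array, or factors with extra structure such as sparsity, may be easier.

## 5 Examples

**Smooth variances.** Let $Z_{ij}\sim\mathcal N(0,\sigma^2(i/p,j/n))$ with $\sigma$ continuous and positive, and shuffle the rows and columns. Then $F=1/\sigma^2$. This is the inverse variance kernel that governs the problem with known variances [15, 16]. For constant $\sigma$, we recover the threshold and eigenvector accuracy of ordinary PCA [5].

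**Scattered variances.** Let each $Z_{ij}$ be Gaussian with standard deviation $\delta$ or $1$, chosen once by independent fair coins. Almost surely the profile is the constant law $\nu=\frac12\mathcal N(0,\delta^2)+\frac12\mathcal N(0,1)$.

Ordinary PCA needs $\theta^2\sqrt\gamma>(1+\delta^2)/2$. The row and column variances are already asymptotically equal, so equalizing them does not help. Taking multiples of $\sin(z/\delta)$ in (2) gives $\mathcal I(\nu)\ge1/(4e\delta^2)$. Algorithm 1 therefore succeeds whenever $\theta^2\sqrt\gamma>4e\delta^2$, an unbounded improvement as $\delta\to0$.

**Heavy tails.** Let $Z_{ij}$ be Cauchy with scale $b(i/p,j/n)$, where $b$ is continuous and positive. The noise has no mean, but both theorems apply, with $F=1/(2b^2)$.

## Appendix A. Proofs for the derivation

By (A1),
$$\|w_k\|_\infty=o_P(n^{1/6}),\qquad\max_{ij}|X_{ij}|=o_P(n^{-1/6}),\qquad\|X\|_F\le C\sqrt n\ \text{ w.h.p.}$$
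We also use the fact that a $p\times n$ matrix with independent centered entries bounded by $b$ has norm at most $Cb\sqrt n$ w.h.p. [30, Thm. 4.4.5].

**Proof of Lemma 1.** Let $g_1,g_2,\dots$ be dense in $C_0(\mathbb R)$. Write the singular value decomposition of the kernel $[\mathbb Eg_a(Z_{ij})]$ as $\sum_bs_{ab}\phi_{ab}\otimes\chi_{ab}$. Then $s_{ab}\le\|g_a\|_\infty/\sqrt b$ and $|s_{ab}\phi_{ab}|\le\|g_a\|_\infty$.

Attach to row $i$ the point $(s_{ab}\phi_{ab}(i))_{a,b}$ in a compact metrizable product of intervals. Pass to a subsequence along which all $s_{ab}$ converge and the empirical law of these points converges. Choose a measurable map $\zeta$ on $[0,1]$ with the limiting law, and approximate it in measure by functions with $p$ equal steps.

An optimal coupling of two uniform $p$-point laws is a permutation. So, after permuting the rows, the row points converge to $\zeta$ in measure. Treat the columns in the same way. Each kernel then converges in operator norm.

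By tightness, the measures $dx\,dy\,\mathrm{Law}(Z_{\lceil px\rceil,\lceil ny\rceil})(dz)$ converge weakly along a further subsequence. Disintegrating the limit gives a profile $\mathcal W$ and identifies the limiting kernels as $\mathcal W_{g_a}$. Density and tightness extend (1) to all bounded continuous $g$. $\square$

**Proof of Lemma 2.** The map $\Psi(\mu)=\theta^2\mathcal J\mu/(1+\theta^2\mathcal J\mu)$ increases with $\mu$ and with $J$. Its iterates from $1$ decrease to a solution that dominates every $\mu'\ge0$ with $\mu'\le\Psi(\mu')$. A nonzero solution is positive because $J$ is.

Pairing (3) with $\mu$ gives $\int\mu^2/(1-\mu)\le\theta^2\|\mathcal J\|\int\mu^2$. Hence $\mu=0$ if $\theta^2\|\mathcal J\|\le1$. Otherwise some bounded truncation of $J$ also has $\theta^2\|\mathcal J\|>1$. Its top eigenfunction can be taken nonnegative and is bounded. A small multiple $\mu'$ of it satisfies $\mu'\le\Psi(\mu')$, so $\mu\ne0$.

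If $\mu'\le\mu$ is another nonzero solution, self-adjointness gives
$$\int\mu\mu'\Big(\frac1{1-\mu}-\frac1{1-\mu'}\Big)=0,$$
so $\mu'=\mu$. This proves (i).

If $J_d\uparrow J$, the solutions $\mu^{(d)}$ increase to a solution for $J$. It is nonzero when $\theta^2\|\mathcal J\|>1$, so it is the largest one. If $J_d\to J$ in $L^2$, compactness of $\mathcal J$ makes $\mathcal J_d\mu^{(d)}$, and hence $\mu^{(d)}$, precompact in $L^2$. Every limit point solves (3). This proves (ii).

Part (iii) is immediate if $\theta^2\|\mathcal J\|<1$. Otherwise put $s=\theta^2\mathcal J\mu>0$ and $\mathcal T=\theta^2m\mathcal Jm$. Since $ms=\mu$,
$$\mathcal Ts=ms,\qquad(\mathrm{Id}-\mathcal T)s=ms^2. \tag{7}$$
For a nonnegative top eigenfunction $e$ of $\mathcal T$, we get $\|\mathcal T\|\langle e,s\rangle=\langle e,ms\rangle<\langle e,s\rangle$. $\square$

**Proof of Proposition 1.** Put $\pi_{ij}=\mathbb P(|Z_{ij}|>n^{1/8}-1)$, and let $\bar\pi$ be their average. Work on the event $\max|X_{ij}|\le1$. Tightness gives $\hat\pi\to0$, so $\tau\to0$. Chebyshev's inequality gives $\bar\pi\le\hat\pi+O_P(1/n)$.

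By symmetry, the clipped value of $Z_{ij}+x$ has mean $\int_0^x\mathbb P(|Z_{ij}+s|\le n^{1/8})\,ds$. At $x=X_{ij}$ this is $X_{ij}(1-\kappa_{ij})$, with $0\le\kappa_{ij}\le\pi_{ij}$.

Condition on everything except the validation noise, and write $Y_a=X+\Delta_a+E_a$ with $E_a$ centered. If $\mathbf 1_a$ is the indicator matrix of the $a$th validation set, then
$$\Delta_a=X\odot(1-\kappa)\odot(L\mathbf 1_a-1)-X\odot\kappa .$$
Given $U,V$, the first term has independent centered entries, so its norm is $o_P(Ln^{1/3})$. The second has Frobenius norm $O_P(\sqrt{n\bar\pi})$, because $\mathbb EX_{ij}^2\le C/n$. Thus $\|\Delta_a\|/\sqrt n=o_P(\tau)$.

The matrices $E_1,E_2$ are conditionally independent, with independent entries of variance at most $L^2n^{1/4}$. For conditionally fixed $P$,
$$\mathbb E\|Q^TE_aP\|_F^2\le L^2n^{1/4}\|Q\|_F^2\|P\|_F^2 .$$
Hence each term of $\widehat\Sigma$ that contains $E_1$ or $E_2$ is $O_P(n^{-1/4}\mathrm{polylog}\,n)=o_P(\tau)$. Expanding the product finishes the proof. $\square$

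**Proof of Proposition 2.** We have
$$J_d=\max_{a\in\mathbb R^d}\{2a^T\beta-a^T\Gamma a-\|a\|^2/d\}.$$
So $J_d$ is bounded, increases with $d$, and is at most $F$. It is positive because $h_1'>0$.

For a symmetric law, replacing a test function in (2) by its odd part does not decrease the objective. We can then cut the function off, extend it periodically with a large period in $2\pi\mathbb N$, and take Fejér means, which converge in $C^1$. Each step changes the objective by arbitrarily little. Hence $J_d\uparrow F$.

Fix $d$ and one of the functions $g$. Let $P_g$ be its pilot matrix and $\hat P_g$ the rank $2r$ approximation. Since $g$ is bounded and Lipschitz, the bounds at the start of this appendix and (1) give
$$\eta_n:=\|[P_g]-\mathcal W_g\|_{\rm op}\to0 .$$
By [28, Thm. 1.2], the conditional expectation of $\|P_g-\hat P_g\|$ is at most
$$(1+4\sqrt{2n})^{1/(2L+1)}\sigma_{r+1}(P_g)\le C\sigma_{r+1}(P_g).$$
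Let $s_j$ be the singular values of $\mathcal W_g$. Comparing with its best rank $r$ approximation gives
$$\|[\hat P_g]-\mathcal W_g\|_2\le O_P\big(\sqrt r\,(s_{r+1}+\eta_n)\big)+\Big(\sum_{j>r}s_j^2\Big)^{1/2}.$$
Since $\sum s_j^2<\infty$, this tends to zero if $r=r_n\to\infty$ slowly enough.

The rule defining $\hat\alpha$ is bounded. It is continuous at the true values $(\Gamma,\beta)$, because $\Gamma\succeq0$ and $\|\beta\|\le\|h'(0)\|$. Therefore $[\hat\alpha]\to\alpha$ in $L^2$.

Let $\mathscr F$ be generated by $U,V$, the split, the pilot entries and the randomness of the subspace iteration. The first two requirements of calibration hold by construction. On the training set,
$$M_{ij}=\hat\alpha_{ij}^T\,\mathbb Eh'(Z_{ij}),\qquad S_{ij}=\hat\alpha_{ij}^T\big(\mathbb E\,hh^T(Z_{ij})+\mathrm{Id}/d\big)\hat\alpha_{ij}.$$
Extending these formulas to all entries and replacing $\hat\alpha$ by $\alpha$ costs $o_P(1)$ in $L^2$.

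If uniformly bounded kernels tend to zero in operator norm, so do their products with a fixed bounded kernel. To see this, approximate the fixed kernel in $L^2$ by a finite combination of indicators of rectangles. Now (1) gives $[M]\to\alpha^T\beta=J_d$ and $[S]\to\alpha^T(\Gamma+\mathrm{Id}/d)\alpha=J_d$. $\square$

**A resolvent estimate.** We use the following special case of the sharp matrix concentration inequalities of [31, 32], combined with Lehner's formula [33].

Let $E$ be a symmetric $N\times N$ matrix with zero diagonal. Suppose its entries above the diagonal are independent, centered and bounded by $C/\sqrt N$, and let $T$ be the matrix of their variances. For deterministic vectors $a$ and $z>0$, with $a$ bounded,
$$\lambda_{\max}(E-\operatorname{diag}a)\le\max_i\big(1/z_i+(Tz)_i-a_i\big)+o_P(1). \tag{8}$$

**Lemma 4.** *Suppose in addition that the entries of $E$ have symmetric laws and that $\|T\|\le1-c$. Put $H_*=\mathrm{Id}+\operatorname{diag}(T\mathbf 1)-E$ and $G=H_*^{-1}$. W.h.p. $c_0\preceq H_*\preceq C_0$, for positive constants depending only on $c,C$.*

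*Let $x,R,e$ be deterministic, with $\|x\|$, $\|R\|_F$ and $\|e\|_\infty$ bounded and $\|x\|_\infty\to0$. Then*
$$\|R(G-\mathrm{Id})x\|\to0,\qquad x^TG\operatorname{diag}(e)\,Gx-\sum_ix_i^2\big((\mathrm{Id}-T)^{-1}e\big)_i\to0 .$$

*Proof.* For $\lambda\in[0,1]$ and small fixed $\eta$, put
$$H_{\lambda,\eta}=\mathrm{Id}+\lambda^2\operatorname{diag}(T\mathbf 1)-\lambda E+\eta\operatorname{diag}e .$$
The entries of $T$ are $O(1/N)$, and $(\mathrm{Id}-\lambda^2T)^{-1}=\mathrm{Id}+\lambda^2T(\mathrm{Id}-\lambda^2T)^{-1}$. So this inverse is bounded on $\ell^\infty$.

Apply (8) to $\lambda E$ with $a=\mathbf 1+\lambda^2T\mathbf 1$ and $z=\mathbf 1+\epsilon(\mathrm{Id}-\lambda^2T)^{-1}\mathbf 1$. The maximum is $-\epsilon+O(\epsilon^2)$. Also $\|E\|\le C$ w.h.p. Using a finite grid in $\lambda$, we conclude that w.h.p. $c_0\preceq H_{\lambda,\eta}\preceq C_0$ for all $\lambda$ and all small $\eta$.

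Write $G'=H_{\lambda,\eta}^{-1}$ and $g_i=G'_{ii}-1$. Apply the Schur complement formula, and the Hanson–Wright inequality [30, Thm. 6.2.1] conditionally on the $i$th minor. Passing from the inverse of the minor back to $G'$ costs $\sum_jT_{ij}(G'_{ij})^2/G'_{ii}=O(1/N)$. For fixed $\lambda,\eta$ we obtain, uniformly in $i$,
$$\frac1{1+g_i}=1+\eta e_i-\lambda^2(Tg)_i+o_P(1). \tag{9}$$
For $\eta=0$ this implies $\|g\|_\infty\le C\|g\|_\infty^2+o_P(1)$. The vector $g$ is Lipschitz in $\lambda$ and vanishes at $\lambda=0$. Moving along a sufficiently fine finite grid gives $\|g\|_\infty\to0$ at $\lambda=1$.

For $\lambda=1$ and small $\eta$ we therefore have $\|g\|_\infty\le C|\eta|+o_P(1)$. Then (9) gives
$$g=-\eta(\mathrm{Id}-T)^{-1}e+O(\eta^2)+o_P(1)\quad\text{in }\ell^\infty. \tag{10}$$

The law of $E$ is invariant under conjugation by a diagonal matrix of independent signs. Averaged over these signs, the square of $\sum_{i\ne j}b_iG'_{ij}x_j$ is at most $2\|x\|_\infty^2\|G'\|^2\|b\|^2$. Summing over the rows $b$ of $R$, with $\eta=0$, proves the first limit.

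Taking $b=x$ shows that $x^TG'x=\sum_ix_i^2(1+g_i)+o_P(1)$. Compare (10) with the expansion $G'=G-\eta G\operatorname{diag}(e)G+O(\eta^2)$. Divide by $\eta$, let $n\to\infty$, and then let $\eta\to0$. This proves the second limit. $\square$

**Proof of Proposition 3.** *Step 1: linearization.* Put $A_0=n^{-1/2}(f_{ij}(Z_{ij})+\xi_{ij})$. Taylor's formula gives
$$A=A_0+n^{-1/2}X\odot(f'_{ij}(Z_{ij}))+o_P(1),$$
since the remainder has Frobenius norm at most $C\max|X_{ij}|\,\|X\|_F/\sqrt n$.

Choose deterministic bounded matrices $\bar J$ with $[\bar J]\to J$ in $L^2$. The matrix $\Delta=(f'_{ij}(Z_{ij}))-\bar J$ has bounded entries and norm $o_P(n)$. It follows that $\|\operatorname{diag}(u_l)\Delta\operatorname{diag}(v_l)\|=o_P(n)$. Indeed, the coordinates of $u_l,v_l$ bounded by a constant $b$ contribute at most $b^2\|\Delta\|$. The others contribute a Frobenius norm that is an arbitrarily small multiple of $n$ when $b$ is large.

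Put $\mathcal J_n=\mathrm{sym}(\bar J)/n$ and $\mathcal S=\mathrm{sym}(S)/n$. Using Hoeffding's inequality for $D$, we have in operator norm
$$\mathrm{sym}(A)=\mathrm{sym}(A_0)+B+o_P(1),\qquad D=\operatorname{diag}(\mathcal S\mathbf 1)+o_P(1), \tag{11}$$
where $B=\sum_l\theta_l\operatorname{diag}(w_l)\mathcal J_n\operatorname{diag}(w_l)$. W.h.p. $\|B\|_F$, $\|A\|$ and $\|D\|$ are bounded.

*Step 2: the noise part.* Identify vectors in $\mathbb R^N$ with step functions on $\Omega$. Write $z\rightsquigarrow\zeta$ if $\|z\|_\infty=O_P(1)$ and $z$ converges in $L^2(\Omega)$ to a deterministic bounded function $\zeta$. In that case,
$$\frac1n\sum_iw_{k,i}w_{l,i}z_i\to\delta_{kl}\int\zeta,\qquad\mathcal J_n(w_k\odot w_l\odot z)\rightsquigarrow\delta_{kl}\mathcal J\zeta, \tag{12}$$
and $\|w_l\odot z\|=o_P(\sqrt n)$ if $\zeta=0$. To prove these statements, replace $z$ by the cell averages of $\zeta$, using Cauchy–Schwarz and fourth moments. Then apply Chebyshev's inequality.

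Let $\mu$ be the solution in (3), and put $m=1-\mu$ and $s=\theta^2\mathcal J\mu$. Let $\bar\mu,\bar s$ be the vectors of cell averages, and define
$$\hat m_i=\frac1{1+\theta^2(\mathcal S\bar\mu)_i}\in[c,1].$$
Then $\hat m\rightsquigarrow m$. The entries of $\mathcal S$ are $O(1/n)$, so $\|\mathcal S(\mathbf 1-\bar\mu-\hat m)\|_\infty\to0$. With (11), this gives
$$H(\theta)=H_0-\theta B+o_P(1),\qquad H_0=\operatorname{diag}(1/\hat m+\theta^2\mathcal S\hat m)-\theta\,\mathrm{sym}(A_0). \tag{13}$$

The matrix $\operatorname{diag}(\hat m)^{1/2}H_0\operatorname{diag}(\hat m)^{1/2}$ has the form $H_*$ of Lemma 4, with $T=\theta^2\operatorname{diag}(\hat m)\mathcal S\operatorname{diag}(\hat m)$. This $T$ converges in operator norm to $\mathcal T=\theta^2m\mathcal Jm$, whose norm is below one by Lemma 2(iii).

So Lemma 4 applies conditionally on $\mathscr F$, and $H_0\succeq c_0$ w.h.p. Since $\|B\|_F$ is bounded, $H(\theta)$ has boundedly many eigenvalues below $c_0/2$.

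*Step 3: the vector $y$.* Put $x=w_k\odot\bar s/\sqrt n$ and $y=H_0^{-1}x$. By Lemma 4 and the identity $ms=\mu$,
$$Ry=R(w_k\odot\bar\mu)/\sqrt n+o_P(1)$$
for every $\mathscr F$-measurable $R$ of bounded Frobenius norm.

Take $R=\theta B$. By (12),
$$\theta By=\theta^2w_k\odot(\mathcal J_n\bar\mu)/\sqrt n+o_P(1)=x+o_P(1),$$
so $\|H(\theta)y\|\to0$. Taking $R=(u_l,0)^T/\sqrt n$ and $R=w_k^T/\sqrt n$ gives the stated inner products.

Finally, let $\chi$ be the indicator of either part of $\Omega$. The second limit in Lemma 4, with $e=\hat m\odot\chi$, and (12) give
$$\|\chi\odot y\|^2\to\big\langle ms^2,(\mathrm{Id}-\mathcal T)^{-1}(m\chi)\big\rangle=\langle s,m\chi\rangle=\int\chi\mu .$$
The first equality uses (7), which also holds trivially when $\mu=0$. $\square$

## Appendix B. Proofs for the analysis

**Proof of Theorem 1.** Put $\Sigma_Q=Q^TXX^TQ/n$. It has rank at most $q$, so Proposition 1 gives $\hat q\le q$ w.h.p. If $q_+=0$, nothing more is needed, because $\rho(\theta_k,F)=0$ for $k>q_+$.

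Suppose $q_+\ge1$. By monotone convergence, $\|J_d\|_{\rm op}\uparrow\|F\|_{\rm op}$. Fix $d$ so large that $\theta_{q_+}^2\sqrt\gamma\|J_d\|_{\rm op}>1$, and use the calibrated matrix of Proposition 2.

For $k\le q_+$, the grid contains points $t_n\to\theta_k$, and $\|H(t_n)-H(\theta_k)\|\to0$. Proposition 3 and Lemma 3 give vectors $y_1^{(k)}$ within $o_P(1)$ of the range of $Q$, with
$$\|y_1^{(k)}\|^2\to\gamma\rho(\theta_k,J_d)>0,\qquad\frac{\langle y_1^{(k)},u_l\rangle}{\sqrt n}\to\delta_{kl}\,\gamma\rho(\theta_k,J_d). \tag{14}$$
Thus $Q^TU/\sqrt n$ has at least $q_+$ singular values bounded away from zero. Since $V^TV/n\to\mathrm{Id}$, w.h.p.
$$\Sigma_Q\succeq\frac{\theta_q^2}{2n}Q^TUU^TQ. \tag{15}$$
As $\tau\to0$, Proposition 1 gives $\hat q\ge q_+$ w.h.p. This proves (a).

Let $\Pi$ project onto the leading $\hat q$ left singular vectors of $\widehat\Sigma$. Then $\|(\mathrm{Id}-\Pi)\Sigma_Q\|\le2\tau$ w.h.p., and (15) gives $\|(\mathrm{Id}-\Pi)Q^TU\|=o_P(\sqrt n)$. By (14) and Cauchy–Schwarz,
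$$\frac1p\|\widehat U^Tu_k\|^2=\frac1p\|Q^Tu_k\|^2-o_P(1)\ge\rho(\theta_k,J_d)-o_P(1).$$
The output does not depend on the $d$ chosen in this proof. Let $d\to\infty$ and use Lemma 2(ii) to obtain (b). $\square$

**Proof of Theorem 2.** *Step 1: a smooth block model.* Fix $K$. Average $\mathcal W$ over each cell of the $K\times K$ grid, and convolve with a Cauchy law of scale $\delta_K\in[1/K,2/K]$. This gives even positive densities $\nu_{ab}$.

The derivatives of the Cauchy density are bounded by multiples of that density. Hence
$$|\nu_{ab}^{(j)}|\le C_{K,j}\,\nu_{ab},\qquad j\ge1. \tag{16}$$
Put $F_{ab}=\mathcal I(\nu_{ab})>0$, and let $F^K$ be the resulting step kernel. By convexity and translation invariance, $F_{ab}$ is at most the cell average of $F$. With Lemma 2, this gives
$$\|F^K\|_{\rm op}\le\|F\|_{\rm op},\qquad\|F^K\|_2\le\|F\|_2,\qquad\limsup_K\rho(\theta,F^K)\le\rho(\theta,F). \tag{17}$$
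Stam's inequality $1/\mathcal I(\nu*\tilde\nu)\ge1/\mathcal I(\nu)+1/\mathcal I(\tilde\nu)$ [34] shows that $\|F^K\|_{\rm op}$ decreases strictly with $\delta_K$. Choose $\delta_K$ so that $\theta_k^2\sqrt\gamma\|F^K\|_{\rm op}\ne1$ for all $k$.

Divide the rows and columns into $K$ consecutive groups of nearly equal sizes $p_a$ and $n_b$. Use the density $\nu_{ab}$ in block $(a,b)$.

Revealing all other factors can only help an estimator, and they can then be subtracted. It therefore suffices to treat $Y=\theta uv^T/\sqrt n+Z$, allowing randomized estimators. Write $w=(u,v)$.

*Step 2: accuracy for fixed $K$.* The scores $\psi_{ab}=-\nu'_{ab}/\nu_{ab}$ are odd. By (16) they are bounded with bounded derivatives, and $\mathbb E\psi'_{ab}=\mathbb E\psi_{ab}^2=F_{ab}$. So $A=n^{-1/2}(\psi_{ab}(Y_{ij}))$ is calibrated to $F^K$. We use the notation from the proof of Proposition 3, with $\bar J=S$ and $H=H(\theta)$.

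The range of $B$ lies in the span of the $2K$ restrictions of $w$ to the groups. Apply Lemma 4 and (12) to these vectors. The nonzero eigenvalues of $\theta H_0^{-1}B$ then converge to eigenvalues of $\theta^2\mathcal Jm$ on block constant functions, with multiplicity. This operator is a nonnegative irreducible $2K\times2K$ matrix. There are two cases.

- If $\theta^2\|\mathcal J\|<1$, all its eigenvalues are below one. By (13), $H\succeq2c_1$ w.h.p. for some $c_1>0$. Here $y=0$.
- If $\theta^2\|\mathcal J\|>1$, it has the positive eigenvector $s$ with eigenvalue one. By Perron–Frobenius, all other eigenvalues are below one. So w.h.p. all but one eigenvalue of $H$ are at least $2c_1$.

Let $P_0$ be the spectral projector of $H$ on $(-\infty,c_1]$. In the second case, $\|Hy\|\to0$ shows that $P_0=yy^T/\|y\|^2+o_P(1)$. Proposition 3 therefore gives, in both cases,
$$P_0w/\sqrt n=y+o_P(1). \tag{18}$$

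Up to a constant, the log posterior density of $w$ is
$$\Phi(w)=\sum_{ij}\log\nu_{ab}\big(Y_{ij}-\theta u_iv_j/\sqrt n\big)-\|w\|^2/2 .$$
At the true $w$,
$$\nabla\Phi=\theta\,\mathrm{sym}(A_0)w-w,\qquad\|\nabla^2\Phi\|\le1+\theta\|A_0\|+C_K\|w\|^2/n .$$
By (11) and (12), $Bw=\theta Dw+o_P(\sqrt n)$. Hence $Hw=-\nabla\Phi+o_P(\sqrt n)$.

Let $z$ be any unit vector determined by $Y$. Define $\zeta=\varphi(H)z$, where $\varphi(\lambda)=\lambda^{-1}\mathbf 1\{\lambda>c_1\}$. Then $\zeta$ is determined by $Y$, and $\|\zeta\|\le1/c_1$. Integration by parts under the posterior gives
$$\mathbb E(\zeta^T\nabla\Phi)^2=-\mathbb E\,\zeta^T\nabla^2\Phi\,\zeta=O(1).$$
It follows that $z^T(\mathrm{Id}-P_0)w=\zeta^THw=o_P(\sqrt n)$.

Apply this to the columns of $\widetilde U$, padded with zeros, and use (18):
$$\frac1p\|\widetilde U^Tu\|^2=\frac np\|\widetilde U^Ty_1\|^2+o_P(1)\le\rho(\theta,F^K)+o_P(1). \tag{19}$$
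The errors are uniform over estimators.

*Step 3: testing for fixed $K$.* Let $\theta=\theta_q$, and fix $\epsilon>0$ with $(1+\epsilon)^3\theta^2\sqrt\gamma\|F\|_{\rm op}<1$. Put $\sigma^2=\theta^2/n$. Under the second model $\widetilde{\mathbb P}$ there is no signal, and the noise densities are $\tilde\nu_{ab}=\nu_{ab}*\mathcal N(0,\sigma^2)$.

Write $u_{(a)},v_{(b)}$ for the restrictions of $u,v$ to the groups. Let $\mathcal E$ be the event that
$$\|u_{(a)}\|^2\le(1+\epsilon)p_a,\quad\|v_{(b)}\|^2\le(1+\epsilon)n_b\ \text{ for all }a,b,\qquad\sum_iw_i^4\le4N,\qquad\|w\|_\infty\le L .$$
It holds w.h.p. Define the truncated likelihood ratio
$$\mathcal L=\mathbb E_w\Big[\mathbf 1_{\mathcal E}\prod_{ij}\frac{\nu_{ab}(Y_{ij}-X_{ij})}{\tilde\nu_{ab}(Y_{ij})}\Big].$$

Drop the block indices. By (16), $\tilde\nu=\nu+\sigma^2\nu''/2+O(\sigma^4)\nu$. For $|x|\le1$, the odd and even parts of $\nu(\cdot-x)-\tilde\nu$ are
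$$-x\nu'-\tfrac16x^3\nu'''+O(|x|^5)\nu\qquad\text{and}\qquad\tfrac12(x^2-\sigma^2)\nu''+O(x^4+\sigma^4)\nu .$$
Odd and even functions are orthogonal for the weight $1/\tilde\nu$. So, for $|x|,|x'|\le\theta L^2/\sqrt n$,
$$\int\frac{\nu(z-x)\nu(z-x')}{\tilde\nu(z)}dz=1+\big(F_{ab}+O(n^{-1})\big)xx'+k_1(xx'^3+x^3x')+k_2(x^2-\sigma^2)(x'^2-\sigma^2)+O(L^{12}n^{-3}).$$
Here $k_1,k_2$ are constant on each block and bounded for fixed $K$.

Let $w'$ be an independent copy of $w$, with corresponding event $\mathcal E'$. Using $1+t\le e^t$,
$$\widetilde{\mathbb E}\mathcal L^2\le\mathbb E\big[\mathbf 1_{\mathcal E\cap\mathcal E'}e^{\Upsilon+\mathcal R}\big],\qquad\Upsilon=\frac{\theta^2}n\sum_{a,b}F_{ab}\langle u_{(a)},u'_{(a)}\rangle\langle v_{(b)},v'_{(b)}\rangle .$$
The remainder $\mathcal R$ collects the other terms. On $\mathcal E\cap\mathcal E'$ it is bounded by a constant $C_K$, by Hölder's inequality. It tends to zero in probability, because each block sum expands into products of row and column averages, to which the law of large numbers applies.

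Now retain only the norm constraints in $\mathcal E\cap\mathcal E'$, and condition on the norms of all groups. A coordinate of a uniform unit vector in $\mathbb R^{p_a}$ has moment generating function at most $e^{t^2/(2p_a)}$. Thus the inner products in $\Upsilon$ are independent and sub-Gaussian, with variance proxies $(1+\epsilon)^2p_a$ and $(1+\epsilon)^2n_b$. Replace first one family and then the other by Gaussians. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal E\cap\mathcal E'}e^{(1+\epsilon)\Upsilon}\big]\le\det(\mathrm{Id}-\Lambda\Lambda^T)^{-1/2},\qquad\Lambda_{ab}=(1+\epsilon)^3\frac{\theta^2}n\sqrt{p_an_b}\,F_{ab}.$$
By (17), for large $n$ the norm $\|\Lambda\|$ is bounded away from one and $\|\Lambda\|_F$ is bounded, by constants independent of $K$. So the right side is at most some $C_*\ge1$ independent of $K$.

This bound makes $\mathbf 1_{\mathcal E\cap\mathcal E'}e^{\Upsilon}$ uniformly integrable. The remainder can therefore be dropped in the limit, and
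$$\limsup_n\widetilde{\mathbb E}\mathcal L^2\le C_*. \tag{20}$$

*Step 4: letting $K$ grow.* For bounded continuous $g$, the step kernel with values $\int g\,\nu_{ab}$ converges to $\mathcal W_g$ in $L^2$ as $K\to\infty$. For fixed $K$, the laws $\nu_{ab}$ and $\tilde\nu_{ab}$ differ by $O(1/n)$ in total variation.

Let $K=K_n\to\infty$ slowly enough. Then both noise sequences have profile $\mathcal W$, the errors in (19) tend to zero, $\mathbb P(\mathcal E^c)\to0$, and $\widetilde{\mathbb E}\mathcal L^2\le C_*+1$.

Part (a) follows from (17) and (19). For any event $\mathcal A$ determined by the data, Cauchy–Schwarz gives
$$\mathbb P(\mathcal A)\le\mathbb P(\mathcal E^c)+\big((C_*+1)\,\widetilde{\mathbb P}(\mathcal A)\big)^{1/2}.$$
This is the contiguity in (b). Apply it to the event that an estimator returns $q$ to obtain the last assertion. $\square$

**Proof of Corollary 1.** By Lemma 1, every subsequence has a further subsequence with a profile $\mathcal W$. Necessarily $\iint\mathcal W=\nu$. Convexity gives
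$$\|F\|_{\rm op}\ge\iint F\ge\mathcal I(\nu),$$
so Theorem 1(a) proves the first assertion. The second is Theorem 2(b) for the constant profile $\nu$.

Suppose $\nu$ is a Gaussian scale mixture. The Cauchy law is one as well, and hence so are both noise laws in the proof of Theorem 2. Generate each entry by first drawing its variance, independently of the others. Given the variances, the noise is Gaussian, and its pooled law converges to $\nu$ almost surely. An estimator consistent for all such Gaussian sequences would, by dominated convergence, be consistent under both mixtures. This contradicts Theorem 2(b). $\square$

## References

[1] S. Ubaru, A.-K. Seghouane, Y. Saad. Find the dimension that counts: Fast dimension estimation and Krylov PCA. arXiv:1810.03733.

[2] M. Wax, T. Kailath. Detection of signals by information theoretic criteria. *IEEE Trans. Acoust. Speech Signal Process.*, 1985.

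[3] S. Kritchman, B. Nadler. Non-parametric detection of the number of signals: Hypothesis testing and random matrix theory. *IEEE Trans. Signal Process.*, 2009.

[4] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[5] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.

[6] C. Abi Younes, X. Ding, T. Trogdon. A Lanczos-based algorithmic approach for spike detection in large sample covariance matrices. arXiv:2504.03066.

[7] D. Hong, Y. Sheng, E. Dobriban. Selecting the number of components in PCA via random signflips. arXiv:2012.02985.

[8] W. Leeb, E. Romanov. Optimal spectral shrinkage and PCA with heteroscedastic noise. arXiv:1811.02201.

[9] B. Landa, T. Zhang, Y. Kluger. Biwhitening reveals the rank of a count matrix. *SIAM J. Math. Data Sci.*, 2022.

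[10] B. Landa, Y. Kluger. The Dyson equalizer: Adaptive noise stabilization for low-rank signal detection and recovery. arXiv:2306.11263.

[11] T. Lesieur, F. Krzakala, L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel. *Allerton*, 2015.

[12] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 2018.

[13] J. H. Jung, H. W. Chung, J. O. Lee. Detection problems in the spiked matrix models. arXiv:2301.05331.

[14] A. Montanari, F. Ruan, J. Yan. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.

[15] J. Behne, G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*, 2022.

[16] A. Guionnet, J. Ko, F. Krzakala, L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

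[17] A. Pak, J. Ko, F. Krzakala. Optimal algorithms for the inhomogeneous spiked Wigner model. *NeurIPS*, 2023.

[18] P. Mergny, J. Ko, F. Krzakala. Spectral phase transition and optimal PCA in block-structured spiked models. *ICML*, 2024.

[19] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.

[20] L. Lovász, B. Szegedy. Limits of compact decorated graphs. arXiv:1010.5155.

[21] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.

[22] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.*, 2005.

[23] C. Stone. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, 1975.

[24] A. Saade, F. Krzakala, L. Zdeborová. Matrix completion from fewer entries: Spectral detectability and rank estimation. *NIPS*, 2015.

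[25] L. Dall'Amico, R. Couillet, N. Tremblay. Nishimori meets Bethe: A spectral method for node classification in sparse weighted graphs. *J. Stat. Mech.*, 2021.

[26] A. Owen, J. Wang. Bi-cross-validation for factor analysis. arXiv:1503.03515.

[27] P. Huber. *Robust Statistics*. Wiley, 1981.

[28] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.*, 2011.

[29] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NIPS*, 2015.

[30] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[31] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

[32] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.

[33] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.

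[34] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
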